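# THE COMMUNICATION AND PRIVACY COST OF TARGET INTERPOLATION IN STRONGLY CONVEX PERSONALIZED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Target interpolation asks each of $m$ users to minimize a weighted average of its own loss and the global loss. The method pFedGT avoids this problem by replacing the global loss with a quadratic surrogate. This paper determines the cost of solving the original problem for smooth, strongly convex losses on $\mathbb R^d$. The cost is governed by the $k$-center radii $r_1\ge r_2\ge\cdots$ of the personalized optima. Let $\kappa$ be the condition number, $\gamma$ the weight of the local loss, and $K=(1-\gamma)(\kappa-1)$.

Accuracy $\varepsilon$ costs $d\sum_k\min\{m,(Kr_k/\varepsilon)^2\}$ bits, up to logarithmic factors and an additive $\tilde O(md\kappa^2)$. Under $(\eta,\delta)$-joint differential privacy, the optimal squared error is $K^2d\sum_k r_k^2/(m\eta)^2$, up to logarithmic factors and an additive term that does not depend on the radii. The privacy result assumes a trusted server, $d$ above an absolute constant, $\eta\le1$, $\delta\le1/(16m)$, and $m\ge\tilde\Omega((1+K^2)d/\eta^2)$.

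Our algorithms do not know the radii, while our lower bounds hold in a small neighborhood of every configuration of optima. In the worst case, up to logarithms, target interpolation needs $m$ times more bits and incurs $\sqrt m$ times more private error than learning one shared model.

## 1 INTRODUCTION

Federated Learning (FL) trains a model on data that remain with their owners. When the owners' data differ, Personalized Federated Learning (PFL) gives each of them a separate model. A direct way to define these models is to let user $i$ minimize $\gamma f_i+(1-\gamma)f$, where $f_i$ is its own loss and $f$ is the average loss. This objective is called data interpolation by Mansour et al. (2020) and target interpolation by Anonymous (n.d.).

The latter paper identifies two obstacles to solving it: the volume of communication and the privacy of the other users. Its method, `pFedGT`, therefore solves a game between quadratic surrogates. Its convergence theorem concerns the equilibrium of that game, and leaves open how large the two obstacles are.

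The difficulty is that $f$ must be known near $m$ different points. Treating the points separately amounts to $m$ runs of FL. Since all the objectives contain the same $f$, one may hope to pay for only one run.

In this paper, we determine how much work can be shared when the losses are smooth and strongly convex. Let $r_k$ be the smallest radius at which $k$ balls cover the personalized optima. For communication and for privacy alike, the problem behaves like $m-1$ mean estimation problems in $\mathbb R^d$, where the $k$-th has scale $Kr_k$.

**Contributions**:

- We propose `pFedTree`, which solves the original objectives in $\tilde O(\kappa)$ rounds without exchanging data. It uses $\tilde O(d\sum_k\min\{m,(Kr_k/\varepsilon)^2\}+md\kappa^2)$ bits.
- We match this bound, up to logarithms and the additive term, for arbitrary interactive randomized protocols. The lower bound holds even when every optimum is known in advance to within $O(\varepsilon\sqrt{\log m})$.
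- We give a jointly private algorithm for a trusted server and a corresponding lower bound. When $m\ge\tilde\Omega((1+K^2)d/\eta^2)$, $\delta$ is small and $d$ exceeds a constant, they identify $K^2d\sum_k r_k^2/(m\eta)^2$ as the optimal squared error, up to logarithms and a term independent of the radii.
- We deduce worst-case rates for fixed $\kappa,\gamma$ and $d\ge\log m$. With optima in a ball of radius $R$, they are $\tilde\Theta(d\min\{m,R^2/\varepsilon^2\})$ bits per user for $\varepsilon\lesssim R/\sqrt{\log m}$, and private error $\tilde\Theta(R\min\{1,\sqrt{d/m}/\eta\})$.

## 2 RELATED WORK

### 2.1 Personalized Federated Learning

Mansour et al. (2020) optimize the interpolated loss by giving each user a subsample of the pooled data. Deng et al. (2023a) allow general weights and pass every model through every user, which takes $m$ rounds per epoch. Deng et al. (2023b) ask whether objectives with common components must be solved separately. They obtain savings when the number of objectives is exponential in the number of components. Lower bounds are known for penalties on model differences (Hanzely et al., 2020) and for the sample complexity of collaboration (Even et al., 2022).

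Unlike these works, we give nearly matching bounds on the communication needed for the interpolated losses. We know of no earlier published bounds of this kind.

### 2.2 Communication and privacy in Federated Learning

One shared model can be computed with $\tilde O(\kappa d)$ bits per user (Alistarh & Korhonen, 2021). It can be computed privately with error of order $\sqrt d/(m\eta)$, up to logarithms (Bassily et al., 2014). Personalization by local post-processing of a private shared model satisfies joint differential privacy (Kearns et al., 2014; Jain et al., 2021). Ullman (2015) privately solves many convex problems, with bounds that depend on the size of a finite data universe.

Our proofs borrow several ideas. Telescoping Monte Carlo estimates across scales comes from parametric integration (Heinrich & Sindambiwe, 1999), and anchored gradients come from SVRG (Johnson & Zhang, 2013). Our private method combines tree-structured noise (Dwork et al., 2010) with the hashing of Datar et al. (2004). The lower bounds use the van Trees identity (Gill & Levit, 1995), the Fisher information method of Barnes et al. (2020), and fingerprinting (Bun et al., 2014; Dwork et al., 2015). What is new is the characterization by the radii, the adaptation to unknown optima, and the construction of hard instances around any prescribed configuration.

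## 3 ALGORITHM

### 3.1 Problem formulation

User $j\in[m]$, where $m\ge2$, holds $f_j:\mathbb R^d\to\mathbb R$. Fix $\gamma\in(0,1)$ and write $\beta=1-\gamma$ and $f=\frac1m\sum_jf_j$. User $i$ wants

$$w_i^\star=\arg\min_w F_i(w),\qquad F_i:=\gamma f_i+\beta f. \tag{1}$$

A method is *$\varepsilon$-accurate* on an instance if its outputs satisfy $\mathbb E\|\hat w_i-w_i^\star\|^2\le\varepsilon^2$ for every $i$.

The strong convexity $\mu$, smoothness $L$ and radius $R$ are known constants, specified in Sec. 4. We set

$$\kappa=L/\mu,\qquad \ell=L-\mu,\qquad K=\beta\ell/\mu,\qquad G=2LR/\gamma .$$

The projection onto the ball of radius $R$ about the origin is denoted by $\operatorname{proj}$. As in `pFedGT`, users send messages of the form $c_j(w)=\nabla f_j(w)-\mu w$. Their average is $c(w)$.

For a configuration $X=(x_1,\dots,x_m)$, let $r_k(X)$ be the least radius at which $k$ closed balls cover $X$. Our bounds are expressed through

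$$\boxed{\;\mathcal C_\varepsilon(X)=\sum_{k=1}^{m-1}\min\Big\{m,\frac{K^2r_k(X)^2}{\varepsilon^2}\Big\},\qquad \mathcal E(X)=\sum_{k=1}^{m-1}r_k(X)^2.\;} \tag{2}$$

We write $W^\star=(w_1^\star,\dots,w_m^\star)$. A set of points is *$s$-separated* if its pairwise distances exceed $s$.

**Communication.** Our upper bound counts all bits sent in either direction. Our lower bound counts only uploaded bits and lets everyone see them. The next speaker, or the decision to stop, is determined by the earlier bits and the random coins. Computation is unrestricted, and user $i$ may use $f_i$ when forming $\hat w_i$.

**Privacy.** Two laws $P,Q$ are *$(\eta,\delta)$-close* if $P(S)\le e^\eta Q(S)+\delta$ and $Q(S)\le e^\eta P(S)+\delta$ for all events $S$. A trusted server has access to the losses and gives $\hat w_i$ to user $i$. It is *$(\eta,\delta)$-jointly private* if, for every $j$, changing only $f_j$ leaves the laws of $(\hat w_i)_{i\ne j}$ $(\eta,\delta)$-close. This must hold for all losses that satisfy Assumption 1 and have gradient norm at most $G$ at the origin.

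### 3.2 Proposed algorithms: pFedTree and pFedTree-DP

`pFedTree` halves the error in each stage. It arranges the current models in a tree of logarithmic depth and estimates the change of $c$ along each edge. Short edges need few samples, and each long edge is paid for once on behalf of all users below it.

**Algorithm 1** `pFedTree`

Set $H=\lceil\log_2(2R/\varepsilon)\rceil$ and $w_i=0$ for all $i$. For $r=R,R/2,R/4,\dots$, while $r>\varepsilon$:

1. Collect the anchors $y_i=w_i$. Put $s_h=2^hr$ and $P_H=\{1\}$. For $h=H-1,\dots,0$, extend $P_{h+1}$ to a maximal set $P_h$ of users with $s_h$-separated anchors. Put $P_{-1}=[m]$.
2. For $0\le h\le H$, give each $i\in P_{h-1}\setminus P_h$ a parent $p(i)\in P_h$ with $\|y_i-y_{p(i)}\|\le s_h$.
3. Compute $\hat c_1=c(y_1)$ from all users. For $i\in P_{h-1}\setminus P_h$, set
$$\hat c_i=\hat c_{p(i)}+\operatorname{avg}_j\,[c_j(y_i)-c_j(y_{p(i)})].$$
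The average uses $n_h=\min\{m,\lceil144(H+1)K^24^h\rceil\}$ fresh independent uniform users. If $n_h=m$, it uses every user once instead.
4. For all $i$ in parallel, repeat $\lceil3\kappa\rceil$ times, averaging over $128\lceil\kappa\rceil$ fresh independent uniform users each time:
$$w_i\leftarrow\operatorname{proj}\Big(w_i-\tfrac1L\big[\gamma\nabla f_i(w_i)+\beta\big(\mu w_i+\hat c_i+\operatorname{avg}_j[c_j(w_i)-c_j(y_i)]\big)\big]\Big).$$

Iterates are rounded toward zero to a grid, with Euclidean error at most $\varepsilon/(100\kappa)$. Other transmitted vectors are rounded with error at most $\mu\varepsilon/(100(H+2))$.

This tree is unsuitable for privacy, because one user's model can change the whole construction. The private variant uses random partitions drawn independently of the data. Nearby users then share most of their noise.

**Algorithm 2** `pFedTree-DP`

Set $T=\lceil4\kappa\log m\rceil$, $H=\lceil\log_2m\rceil$, $\Delta_h=2R\,2^{-h}$, and

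$$\eta_0=\frac{\eta}{\sqrt{32T\log(2/\delta)}},\qquad \delta_0=\frac\delta{6T},\qquad q=\lceil3\log(m^2H/\delta_0)\rceil .$$

Starting from $w_i=0$, repeat $T$ times:

1. For each $h\in[H]$, draw $q$ independent pairs $g\sim N(0,I_d)$, $o\sim\mathrm{Unif}[0,\Delta_h]$. The level-$h$ label of user $i$ consists of the $q$ integers $\lfloor(\langle g,w_i\rangle+o)/\Delta_h\rfloor$.
2. Users with equal labels at levels $1,\dots,h$ form a level-$h$ cell. Level $0$ has one cell, and level $H+1$ consists of singletons. With $N_h$ the number of level-$h$ cells, put $V=\sum_{h=1}^{H+1}\Delta_{h-1}^2N_h$.
3. With a standard Laplace variable $\mathrm{Lap}$, set
$$\hat V=\Big(V+\frac{6R^2}{\eta_0}\big(\mathrm{Lap}+\log\tfrac1{\delta_0}\big)\Big)_+,\qquad \sigma^2=\frac{16\log(2/\delta_0)\,(G^2+\ell^2\hat V)}{m^2\eta_0^2}.$$
4. Draw an independent $N(0,\sigma^2I_d)$ vector for each cell at each level. Let $\xi_i$ be the sum over the $H+2$ cells containing $i$, and update $w_i\leftarrow\operatorname{proj}(w_i-(\nabla F_i(w_i)+\beta\xi_i)/L)$.

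## 4 ANALYSIS

We use one assumption on the losses and one on the optima.

**Assumption 1.** Each $f_j$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $L>\mu>0$.

**Assumption 2.** $\|w_i^\star\|\le R$ for all $i$.

These imply $\|\nabla F_i(0)\|\le LR$. Averaging over $i$ gives $\|\nabla f(0)\|\le LR$, and hence $\|\nabla f_j(0)\|\le G$ for all $j$.

For the lower bounds, put $\bar\varepsilon=200\,\varepsilon\sqrt{\log m}$. Let $\mathcal N_\varepsilon(X)$ be the set of instances that satisfy both assumptions and $\max_i\|w_i^\star-x_i\|\le\bar\varepsilon$. Below, $c_0$ and $C_0$ are sufficiently small and sufficiently large absolute constants. Tildes hide polylogarithmic factors in $m,d,\kappa,1/\gamma,R/\varepsilon$ for communication, and in $m,\kappa,1/\delta$ for privacy.

**Theorem 1.** Under Assumptions 1 and 2, for $0<\varepsilon<R$, `pFedTree` is $\varepsilon$-accurate and takes $O(\kappa\log(2R/\varepsilon))$ rounds. In expectation it uses

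$$O\big((\mathcal C_\varepsilon(W^\star)+m\kappa^2)\log^3(2R/\varepsilon)\big)$$

gradient evaluations and $\tilde O\big(d\,\mathcal C_\varepsilon(W^\star)+md\kappa^2\big)$ bits.

**Theorem 2.** Let $m\ge C_0$ and $\max_i\|x_i\|\le R/2$. Suppose that on every instance in $\mathcal N_\varepsilon(X)$ a protocol is $\varepsilon$-accurate and uploads at most $B$ bits in expectation. Then

$$B\ge c_0\,d\,k\,\min\{m,K^2r_k(X)^2/\varepsilon^2\} \tag{3}$$

for every $k$ with $r_k(X)\ge\max\{2\bar\varepsilon,C_0\varepsilon/K\}$. Consequently,

$$d\,\mathcal C_\varepsilon(X)=O\big((B+md\kappa^2)\log m\big).$$

For a centralized algorithm that makes at most $Q$ value or gradient queries in expectation, the same bounds hold with $B=dQ$.

**Theorem 3.** Let $\eta,\delta\in(0,1]$. Then `pFedTree-DP` is $(\eta,\delta)$-jointly private. There is a factor $\Lambda\ge2$, polylogarithmic in $m,\kappa,1/\delta$, with the following property. If Assumptions 1 and 2 hold and $m\ge\Lambda K^2d/\eta^2$, then

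$$\max_i\mathbb E\|\hat w_i-w_i^\star\|^2\le\frac{\Lambda d}{m^2\eta^2}\big(K^2\mathcal E(W^\star)+A\big),\qquad A:=\kappa^2R^2\Big(\frac1{\gamma^2}+\frac{\sqrt\kappa}{\eta}\Big).$$

**Theorem 4.** Let $m\ge C_0$, $\max_i\|x_i\|\le R/2$, $0<\eta\le1$ and $\delta\le1/(16m)$. Suppose an $(\eta,\delta)$-jointly private algorithm is $\varepsilon$-accurate on $\mathcal N_\varepsilon(X)$, where $\varepsilon>0$. Then, whenever $kd\ge C_0$,

$$\varepsilon\ge c_0\,r_k(X)\min\Big\{\frac1{\sqrt{\log m}},\;K,\;\frac{K\sqrt{kd}}{m\eta}\Big\}. \tag{4}$$

If $d\ge C_0$ and $m\ge(1+K^2)d\log m/\eta^2$, it follows that

$$\varepsilon^2=\Omega\Big(\frac{K^2d\,\mathcal E(X)}{m^2\eta^2\log m}\Big).$$

**Corollary 1.** Let $m\ge C_0$, and consider the worst case under Assumptions 1 and 2.

(a) Let $d\ge2$, $\varepsilon<R$ and $M=\min\{m,(KR/\varepsilon)^2m^{-2/d}\}$. Then $\tilde O(d(M+\kappa^2))$ bits per user suffice on average. If $\varepsilon\le c_0Rm^{-1/d}\min\{K,1/\sqrt{\log m}\}$, then $\Omega(dM)$ are necessary.

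(b) Fix $\kappa$ and $\gamma$, and let $d\ge\log m$, $0<\eta\le1$ and $0<\delta\le1/(16m)$. The best accuracy under $(\eta,\delta)$-joint privacy is $\tilde\Theta\big(R\min\{1,\sqrt{d/m}/\eta\}\big)$.

All proofs are in the appendix.

**Remark 1.** The upper and lower bounds match on the same neighborhoods. On $\mathcal N_\varepsilon(X)$ we have $r_k(W^\star)\le r_k(X)+\bar\varepsilon$, so `pFedTree` uses $\tilde O(d\,\mathcal C_\varepsilon(X)+md\kappa^2)$ bits there. Likewise $\mathcal E(W^\star)\le2\mathcal E(X)+2m\bar\varepsilon^2$. If $m\ge C_0\Lambda K^2d\log m/\eta^2$, the second term is absorbed. Then `pFedTree-DP` is $\varepsilon$-accurate on $\mathcal N_\varepsilon(X)$ for $\varepsilon^2=2\Lambda d(2K^2\mathcal E(X)+A)/(m\eta)^2$.

**Remark 2.** Take $d\ge\log m$ and $\varepsilon$ as in the lower bound of Corollary 1(a). Any method that uploads $O(d)$ bits per user per round needs $\Omega(\min\{m,K^2R^2/\varepsilon^2\})$ rounds to solve (1). At fixed precision, this covers `pFedGT` and every other surrogate with the same message size. The linear rate of `pFedGT` toward its equilibrium, which does not deteriorate with $m$, therefore cannot hold for (1).

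## 5 CONCLUSION

For smooth, strongly convex losses, the $k$-center radii of the personalized optima govern both obstacles to target interpolation, within the logarithmic factors and additive terms stated above. Clustered users can share almost all the work, while well-separated users can share almost none.

We do not claim that the additive terms are optimal. The local privacy rate for $m\ll K^2d/\eta^2$ remains open. Our hard losses are not quadratic, so narrower classes of losses may be cheaper.

## REFERENCES

D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. In *NeurIPS*, 2021.

Anonymous. A game-theoretic approach to personalized federated learning based on target interpolation. Manuscript, n.d.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

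R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*, 2014.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, 2004.

Y. Deng, M. M. Kamani, P. Mahdavinia, and M. Mahdavi. Distributed personalized empirical risk minimization. In *NeurIPS*, 2023a.

Y. Deng, I. Kuzborskij, and M. Mahdavi. Mixture weight estimation and model prediction in multi-source multi-target domain adaptation. In *NeurIPS*, 2023b.

C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

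C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

M. Even, L. Massoulié, and K. Scaman. On sample optimality in personalized collaborative and federated learning. In *NeurIPS*, 2022.

R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. In *NeurIPS*, 2020.

S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 1999.

P. Jain, J. Rush, A. Smith, S. Song, and A. Thakurta. Differentially private model personalization. In *NeurIPS*, 2021.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 2013.

M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: Incentives and privacy. In *ITCS*, 2014.

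Y. Mansour, M. Mohri, J. Ro, and A. T. Suresh. Three approaches for personalization with applications to federated learning. *arXiv:2002.10619*, 2020.

# APPENDIX

Appendix A constructs the hard instances used in both lower bounds. Appendix B proves the results of Sec. 4.

## A CONSTRUCTION OF THE HARD INSTANCES

Fix $X$ with $\max_i\|x_i\|\le R/2$, fix $k$, and write $s=r_k(X)\le R/2$. Let $b\in(0,\frac12]$ and an integer $n\le m/2$ satisfy

$$s\ge2\bar\varepsilon,\qquad nb^2\ge400,\qquad bnKs\ge3200\,m\varepsilon. \tag{5}$$

**Sites.** Given any $k$ or fewer points, some $x_l$ is at distance at least $s$ from all of them. Greedy selection therefore yields $k+1$ users whose points are pairwise at least $s$ apart.

Fix any pool of $2n$ users. The open balls of radius $s/2$ around the selected points are disjoint, so at most one contains the points of more than $n$ pool users. We can thus keep a set $I$ of $k$ selected users, called *sites*, such that each $i\in I$ has a set $J_i$ of $n$ pool users with

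$$\|x_j-x_i\|\ge s/2\quad\text{for all }j\in J_i .$$

In particular, $i\notin J_i$.

**Losses.** Put $\rho=s/8$ and $\tau=\ell/2$. Let $\psi$ be the $C^1$ function that vanishes on $[2\rho,\infty)$, with $\psi'(r)=-r$ on $[0,\rho]$ and $\psi'(r)=r-2\rho$ on $[\rho,2\rho]$. Define

$$\Phi(w)=\frac{\mu+\tau}2\|w\|^2+\tau\sum_{i\in I}\psi(\|w-x_i\|).$$

All functions here have Lipschitz gradients, and Hessian bounds are meant almost everywhere. The Hessian of $\psi(\|u\|)$ has eigenvalues $\psi''(r)$ and $\psi'(r)/r$ at $r=\|u\|$, and these lie in $[-1,1]$. Hence $\mu I_d\preceq\nabla^2\Phi\preceq LI_d$. Moreover, $\nabla^2\Phi=\mu I_d$ within distance $\rho$ of a site, and $\nabla^2\Phi=(\mu+\tau)I_d$ at distance more than $2\rho$ from all sites.

Let $\chi$ equal $1$ on $[0,2\rho]$, equal $0$ on $[4\rho,\infty)$, and be the $C^1$ cubic interpolant in between. Then $0\le\chi\le1$, $|\chi'|\le1/\rho$ and $|\chi''|\le2/\rho^2$. The bump $\phi_a(u)=\chi(\|u\|)\langle a,u\rangle$ is linear in $a$, and differentiation gives

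$$\|\nabla\phi_a\|\le5\|a\|,\qquad\|\nabla^2\phi_a\|\le10\|a\|/\rho .$$

Its Hessian vanishes unless $2\rho\le\|u\|\le4\rho$.

Set $\lambda=20\varepsilon/b$ and $\alpha=\lambda\mu m/(\beta n)$. The last condition in (5) is equivalent to $\alpha\le\tau\rho/10$. Also set

$$\bar v=-\frac1m\sum_l\nabla\Phi(x_l),\qquad v_l=-\frac{\nabla\Phi(x_l)+\beta\bar v}{\gamma},$$

so that $\bar v$ is the average of the $v_l$. Given sign vectors $z_{ij}\in\{\pm1\}^d$ for $i\in I$ and $j\in J_i$, define

$$f_j(w)=\Phi(w)+\langle v_j,w\rangle+\sum_{i:\,j\in J_i}\phi_{\alpha z_{ij}/\sqrt d}(w-x_i). \tag{6}$$

Write $\bar z_i=\frac1n\sum_{j\in J_i}z_{ij}$. Call $z$ *good* if $\max_i\|\bar z_i\|\le2b\sqrt{d\log m}$.

**Lemma 1.** For every $z$, the losses (6) satisfy Assumption 1 and $\|\nabla f_j(0)\|\le G$. If $z$ is good, the instance lies in $\mathcal N_\varepsilon(X)$, and

$$w_i^\star=x_i-\lambda\bar z_i/\sqrt d\qquad\text{for all }i\in I.$$

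*Proof:* The supports of the bumps at different sites have disjoint interiors. Their Hessians have norm at most $\tau$ and are nonzero only where $\nabla^2\Phi=(\mu+\tau)I_d$. This gives Assumption 1.

Since $\rho\le R/16$, we have $\|\nabla\Phi(x_l)\|\le(\mu+\tau)R/2+\tau\rho\le LR/2$. Thus $\|v_j\|\le LR/\gamma$, and $\|\nabla f_j(0)\|\le\tau\rho+5\alpha+LR/\gamma\le G$.

The bumps of user $l$ have zero gradient at $x_l$, and $\nabla\Phi(x_l)+\gamma v_l+\beta\bar v=0$. Therefore

$$\nabla F_l(x_l)=\sum_{i\in I}\nabla\phi_{\mu\lambda\bar z_i/\sqrt d}(x_l-x_i),$$

and at most one term is nonzero. For good $z$, strong convexity gives $\|w_l^\star-x_l\|\le10\lambda b\sqrt{\log m}=\bar\varepsilon\le R/4$. So the instance lies in $\mathcal N_\varepsilon(X)$.

For a site $i$ and $\|u\|\le\rho$, we have $\nabla F_i(x_i+u)=\mu u+\mu\lambda\bar z_i/\sqrt d$. The zero of this expression has norm at most $\bar\varepsilon/5\le\rho$, which proves the last claim. ■

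**Random signs.** Let $D=kd$. Draw $\theta=(\theta_i)_{i\in I}\in[-b,b]^D$ with independent coordinates of density $\nu(t)=b^{-1}\cos^2(\pi t/2b)$. Given $\theta$, draw all signs independently with $\mathbb E[z_{ij}\mid\theta]=\theta_i$. Let $Z_j$ denote the signs held by user $j$.

The score $S_j\in\mathbb R^D$ of user $j$ has coordinate $(i,a)$ equal to $(z_{ija}-\theta_{ia})/(1-\theta_{ia}^2)$ if $j\in J_i$, and zero otherwise. Given $\theta$, its coordinates are independent and centered. Each has variance at most $4/3$, absolute value at most $2$, and range of length at most $8/3$. Put $S=\sum_jS_j$.

**Lemma 2.** Let an algorithm be $\varepsilon$-accurate on $\mathcal N_\varepsilon(X)$. Let $\tilde\theta_i$ be the projection of $\sqrt d\,(x_i-\hat w_i)/\lambda$ onto $[-b,b]^d$. Let $\hat\theta\in[-b,b]^D$ be any function of $z$ and the coins that equals $\tilde\theta$ with probability at least $0.998$. Then

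$$\mathbb E\|\hat\theta-\theta\|^2\le Db^2/40,\qquad\mathbb E\langle\hat\theta-\theta,S\rangle\ge D/2 .$$

*Proof:* Given $\theta$, each coordinate $Y$ of $\bar z_i-\theta_i$ is sub-Gaussian with variance proxy $1/n$, so $\mathbb Ee^{nY^2/4}\le\sqrt2$. By Jensen's inequality, $\mathbb E\exp(n\|\bar z_i-\theta_i\|^2/4d)\le\sqrt2$. Since $nb^2\ge400$,

$$\Pr\big(\|\bar z_i-\theta_i\|>b\sqrt{d\log m}\big)\le\sqrt2\,m^{-100}.$$

As $\|\theta_i\|\le b\sqrt d$, a union bound shows that $z$ is good with probability at least $0.999$.

For good $z$, Lemma 1 shows that $\sqrt d(x_i-\hat w_i)/\lambda$ estimates $\bar z_i$ with mean squared error at most $d\varepsilon^2/\lambda^2=db^2/400$. Also $\mathbb E\|\bar z_i-\theta_i\|^2\le d/n\le db^2/400$. Projection does not increase the distance to $\theta_i$. Hence

$$\mathbb E\|\hat\theta-\theta\|^2\le Db^2/100+0.003\cdot4Db^2\le Db^2/40 .$$

Since $\nu(\pm b)=0$, integration by parts gives, for each coordinate $u$,

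$$\mathbb E\Big[(\hat\theta_u-\theta_u)\Big(S_u+\frac{\nu'(\theta_u)}{\nu(\theta_u)}\Big)\Big]=1,$$

where $S_u$ is coordinate $u$ of $S$. We have $\mathbb E(\nu'/\nu)^2=\pi^2/b^2$. Summing over $u$ and applying Cauchy–Schwarz yields $\mathbb E\langle\hat\theta-\theta,S\rangle\ge D(1-\pi/\sqrt{40})\ge D/2$. ■

## B COMPLETE PROOF OF THE RESULTS

We rely on two known propositions.

**Proposition 1.** If $F$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, then $\nabla F(w)-\mu w$ is $\ell$-Lipschitz and $w-\nabla F(w)/L$ is $(1-1/\kappa)$-Lipschitz.

**Proposition 2** (Dwork & Roth, 2014, Theorems 3.6, A.1 and 3.20).

(a) A Laplace law of scale $\Delta/\eta$ and its shift by at most $\Delta$ are $(\eta,0)$-close.

(b) If $\eta<1$ and $\sigma^2\ge2\log(2/\delta)\Delta^2/\eta^2$, then $N(0,\sigma^2I)$ and its shift by a vector of norm at most $\Delta$ are $(\eta,\delta)$-close.

(c) Suppose two $T$-step processes have $(\eta',\delta')$-close next steps given any common history. Then for every $\delta''>0$, their laws are $(\eta'\sqrt{2T\log(1/\delta'')}+T\eta'(e^{\eta'}-1),\;T\delta'+\delta'')$-close.

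The next two lemmas serve both algorithms.

**Lemma 3.** If the points $(y_i)_{i\in P}$ are $s$-separated, then

$$|P|\le1+\#\{k:r_k(W^\star)>s/4\}+\frac{16}{s^2}\sum_{i=1}^m\|y_i-w_i^\star\|^2 .$$

*Proof:* The last term bounds the number of users with $\|y_i-w_i^\star\|>s/4$. Remove them from $P$. If $N\ge2$ users remain, their optima are $(s/2)$-separated. Any cover by $N-1$ balls puts two of these optima in one ball, so $r_1\ge\dots\ge r_{N-1}>s/4$. ■

**Lemma 4.** Let $w,\xi,w^+$ be random vectors with $\mathbb E[\xi\mid w]=0$ and $\mathbb E\|w^+-\operatorname{proj}(w-(\nabla F_i(w)+\xi)/L)\|^2\le\zeta^2$. Then

$$\mathbb E\|w^+-w_i^\star\|^2\le\Big(1-\frac1\kappa\Big)\mathbb E\|w-w_i^\star\|^2+\frac{2\,\mathbb E\|\xi\|^2}{L^2}+2\kappa\zeta^2 .$$

*Proof:* By Proposition 1 and nonexpansiveness of the projection, the projected point has mean squared error at most $(1-1/\kappa)^2\mathbb E\|w-w_i^\star\|^2+\mathbb E\|\xi\|^2/L^2$. Now apply $\|x+y\|^2\le(1+1/\kappa)\|x\|^2+(1+\kappa)\|y\|^2$. ■

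In B.1 and B.3, $e_t$ denotes $\max_i\mathbb E\|w_i-w_i^\star\|^2$ after $t$ descent steps, and $r_k=r_k(W^\star)$.

### B.1 Proof of Theorem 1

*Accuracy.* We show that a stage starting with $e_0\le r^2$ ends with squared error at most $r^2/4$. The first stage satisfies this hypothesis by Assumption 2.

Parents exist by the maximality of $P_h$ and because $s_H\ge2R$. Every path to user 1 has at most $H+1$ edges. Given the anchors, the unrounded edge estimates are independent and unbiased. An estimate at level $h$ is either exact or has variance at most $\ell^2s_h^2/n_h$. Since $\beta\ell=K\mu$, the choice of $n_h$ gives

$$\beta^2\,\mathbb E\|\hat c_i-c(y_i)\|^2\le\mu^2r^2/144 .$$

This error displaces a descent step by at most $r/(12\kappa)$ in root mean square. Rounding contributes at most $H+4$ message errors, each divided by $L$, and one iterate error. These total less than $r/(12\kappa)$. So Lemma 4 applies with $\zeta=r/(6\kappa)$, taking $\xi$ to be $\beta$ times the centered average in step 4.

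As long as $e_t\le r^2$, we have $\mathbb E\|w_i-y_i\|^2\le4r^2$. Because $\beta\ell\le L$, this gives $\mathbb E\|\xi\|^2\le L^2r^2/(32\kappa)$. Hence

$$e_{t+1}\le(1-1/\kappa)e_t+r^2/(8\kappa).$$

The bound $e_t\le r^2$ therefore persists, and $e_{\lceil3\kappa\rceil}\le(\exp(-3)+1/8)r^2\le r^2/4$. After the last stage the squared error is at most $\varepsilon^2$.

*Cost.* In one stage, user 1's anchor, the level-0 edges and the descent steps use $O(Hm\kappa^2)$ gradient evaluations. At level $h\ge1$ there are at most $|P_{h-1}|-1$ edges. By Lemma 3,

$$\mathbb E|P_{h-1}|-1\le\#\{k:r_k>2^hr/8\}+64\,m\,4^{-h}.$$

Each $k$ counted here satisfies $4^h<64r_k^2/\varepsilon^2$, because $r>\varepsilon$. For such $k$,

$$n_h\le1+O(H)\min\{m,K^2r_k^2/\varepsilon^2\}.$$

Also $m4^{-h}n_h=O(Hm\kappa^2)$. So each level costs $O(H(\mathcal C_\varepsilon(W^\star)+m\kappa^2))$ evaluations in expectation. There are $O(H)$ levels and $O(H)$ stages, which gives the stated count.

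Each evaluation accounts for $O(1)$ transmitted vectors. Models have norm at most $R$, and other vectors have norm $O(G+HLR)$. At the prescribed precision, each takes $\tilde O(d)$ bits. All edges are sampled in parallel, so a stage takes $O(\kappa)$ rounds. ■

### B.2 Proof of Theorem 2

Use Appendix A with $n=\lfloor m/2\rfloor$ and

$$b=\max\{20/\sqrt n,\;9600\,\varepsilon/(Ks)\}.$$

For large $C_0$, we have $b\le1/2$ and (5) holds.

Abort the protocol if it is about to exceed $1000B$ uploaded bits. Set $\hat\theta=0$ if it aborts and $\hat\theta=\tilde\theta$ otherwise. By Markov's inequality on good instances, it aborts with probability at most $0.002$. So Lemma 2 applies.

Let $U$ denote all coins and $\Pi$ the truncated transcript. Given $U$, the inputs producing any fixed transcript form a product set. Hence the $Z_j$ remain independent given $(\theta,U,\Pi)$. Define $M_j=\mathbb E[S_j\mid\theta,U,\Pi]$.

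The block $\hat\theta_i$ is a function of $(U,\Pi,Z_i)$, and block $i$ of $S_j$ vanishes when $j=i$. Conditional independence therefore gives

$$\mathbb E\langle\hat\theta-\theta,S\rangle=\mathbb E\Big\langle\hat\theta-\theta,\sum_jM_j\Big\rangle .$$

It also gives $\mathbb E\langle M_j,M_l\rangle=\mathbb E\langle S_j,S_l\rangle=0$ for $j\ne l$. By Lemma 2 and Cauchy–Schwarz,

$$\sum_j\mathbb E\|M_j\|^2\ge10D/b^2. \tag{7}$$

Let $\mathrm{KL}_j$ be the divergence of the law of $Z_j$ given $(\theta,U,\Pi)$ from its law given $\theta$. Hoeffding's lemma gives $\log\mathbb E[e^{\langle y,S_j\rangle}\mid\theta]\le\frac89\|y\|^2$. The Donsker–Varadhan inequality then gives

$$\langle y,M_j\rangle\le\mathrm{KL}_j+\tfrac89\|y\|^2\qquad\text{for all }y.$$

Taking $y=\frac9{16}M_j$ yields $\|M_j\|^2\le4\,\mathrm{KL}_j$. Both the prior and the posterior of $z$ are products over users, so

$$\sum_j\mathbb E\,\mathrm{KL}_j=\mathrm I(z;\Pi\mid\theta,U)\le1000B .$$

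The last step holds because, given $U$, the transcript takes at most $2^{1000B}$ values. With (7) we obtain $B\ge kd/(400b^2)$, which is (3).

For the consequence, every index covered by (3) contributes at most $B/(c_0dk)$ to $\mathcal C_\varepsilon(X)$. Every other index contributes $O(\kappa^2\log m)$. Sum over $k<m$.

Finally, a value or gradient of (6) at a given point depends on at most one vector $z_{ij}$, whose index is known. Each query can therefore be simulated with $d$ uploaded bits. ■

### B.3 Proof of Theorem 3

*Privacy.* Consider two runs that differ only in the losses $f_j$ and $f_j'$. Call $(w_i)_{i\ne j}$ the visible state. Fix a common visible state and arbitrary values of $w_j$ in the two runs. We compare the laws of the next visible state.

Two points at distance at least $\Delta_h$ receive the same level-$h$ label with probability at most $\Pr(|N(0,1)|\le1)^q\le e^{-q/3}$. So, except with probability $\delta_0$, the visible points in every level-$h$ cell have diameter at most $\Delta_h$, for all $0\le h\le H$. Fix draws in step 1 with this property, the same in both runs.

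Moving $w_j$ changes each $N_h$ by at most one, and so changes $V$ by at most $6R^2$. By Proposition 2(a), the two laws of $\hat V$ are $(\eta_0,0)$-close. Let $V_-$ be the value of $V$ computed from the visible users alone. Then $4R^2\le V_-\le V$. In either run, $\hat V\ge V_-$ except with probability $\delta_0$. Fix such a value of $\hat V$.

The map $u=\nabla f_j'-\nabla f_j$ is $2\ell$-Lipschitz, and $\|u(0)\|\le2G$. In each cell $C$ that contains a visible user, choose a visible point $w_C$. Put $u_C=u(w_C)$ for the root and $u_C=u(w_C)-u(w_{\mathrm{parent}(C)})$ otherwise. The last level consists of singletons, so

$$u(w_i)=\sum_{C\ni i}u_C\qquad\text{for all }i\ne j .$$

Moreover,

$$\sum_C\|u_C\|^2\le(2G+2\ell R)^2+4\ell^2V_-\le8(G^2+\ell^2\hat V).$$

Replacing $f_j$ by $f_j'$ thus has the same effect on the visible update as shifting the noise of each cell $C$ by $u_C/m$. By Proposition 2(b), the two conditional laws are $(\eta_0,\delta_0)$-close.

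Accounting for $\hat V$ and the two exceptional events, the next visible states are $(2\eta_0,3\delta_0)$-close. This holds for every pair of values of $w_j$. It therefore also holds after averaging over their conditional laws given a common visible history.

Apply Proposition 2(c) with $\delta''=\delta/2$. The first parameter is at most $\eta/2+\eta^2/(4\log(2/\delta))\le\eta$, and the second is $3T\delta_0+\delta/2=\delta$.

*Accuracy.* Condition on the current models, fix $h\in[H]$, and put $s_h=\Delta_h/(2q\sqrt{2\log m})$. A maximal $s_h$-separated set $P$ of models divides the users into $|P|$ groups, each within distance $s_h$ of its center.

On one group, the expected range of $\langle g,w_i\rangle$ is at most $2s_h\sqrt{2\log m}=\Delta_h/q$. Because the offset is uniform, one integer of a level-$h'$ label takes at most $1+\Delta_h/(q\Delta_{h'})$ values on the group in expectation. The draws are independent, so the expected number of level-$h$ cells that meet the group is at most

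$$\prod_{h'=1}^h\big(1+2^{h'-h}/q\big)^q\le\exp(2).$$

Thus the conditional expectation of $N_h$ is at most $8|P|$, and Lemma 3 bounds $|P|$. Summing geometric series gives

$$\sum_hs_h^2\,\#\{k:r_k>s_h/4\}=\sum_k\;\sum_{h:\,s_h<4r_k}s_h^2\le\tfrac{64}3\,\mathcal E(W^\star).$$

The singleton level contributes $m\Delta_H^2\le4R^2$ to $V$. Since $\Delta_{h-1}^2=32q^2s_h^2\log m$, we conclude that at step $t$,

$$\mathbb EV=\tilde O\big(R^2+\mathcal E(W^\star)+me_t\big),\qquad\mathbb E\hat V\le\mathbb EV+\tilde O(R^2\sqrt\kappa/\eta).$$

The noise $\xi_i$ is conditionally centered, with $\mathbb E\|\xi_i\|^2=(H+2)d\,\mathbb E\sigma^2$. We also have $\eta_0^{-2}=\tilde O(\kappa/\eta^2)$, $\beta\ell/L=K/\kappa$ and $G/L=2R/\gamma$. For a suitable polylogarithmic $\Lambda\ge2$, Lemma 4 with $\zeta=0$ now gives

$$e_{t+1}\le\Big(1-\frac1\kappa\Big)e_t+\frac{\Lambda d}{4\kappa m^2\eta^2}\big(A+K^2\mathcal E(W^\star)+K^2me_t\big).$$

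If $m\ge\Lambda K^2d/\eta^2$, the total coefficient of $e_t$ is at most $1-1/(2\kappa)$. Therefore

$$e_T\le\frac{R^2}{m^2}+\frac{\Lambda d}{2m^2\eta^2}\big(A+K^2\mathcal E(W^\star)\big).$$

Since $A\ge R^2$, the theorem follows. ■

### B.4 Proof of Theorem 4

Let $s=r_k(X)$. If $s<2\bar\varepsilon$, then (4) holds through the first term of the minimum. Otherwise take

$$b=\tfrac12,\qquad n=\max\{1600,\lceil6400\,m\varepsilon/(Ks)\rceil\}.$$

If $n>m/2$, then $\varepsilon=\Omega(Ks)$, and (4) holds through the second term. In the remaining case (5) holds, and we apply Lemma 2 with $\hat\theta=\tilde\theta$.

Fix a pool user $j$ and put $Y_j=\langle\hat\theta-\theta,S_j\rangle$. This involves only the outputs of users other than $j$. Run the algorithm again with $Z_j$ replaced by a copy $Z_j'$ drawn independently given $\theta$. Let $\hat\theta'$ be the resulting estimate, and put $Y_j'=\langle\hat\theta'-\theta,S_j\rangle$ with the original score $S_j$.

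Given $\theta$, the estimate $\hat\theta'$ is independent of $S_j$ and has the same law as $\hat\theta$. Hence

$$\mathbb EY_j'=0,\qquad\mathbb E(Y_j')^2\le\tfrac43\cdot\tfrac{D}{160}=\tfrac D{120},\qquad|Y_j|,|Y_j'|\le2D .$$

By Lemma 1, joint privacy applies to all these instances. So $Y_j$ and $Y_j'$ have $(\eta,\delta)$-close laws given $(\theta,z,Z_j')$. Integrating the tail probabilities of their positive and negative parts gives

$$\mathbb EY_j\le\mathbb EY_j'+(e^\eta-1)\mathbb E|Y_j'|+4D\delta\le\eta\sqrt D/5+4D\delta .$$

Sum over the $2n\le m$ pool users. Lemma 2 and $\delta\le1/(16m)$ give

$$D/2\le2n\eta\sqrt D/5+D/4,\qquad\text{so}\qquad n\ge\frac{5\sqrt D}{8\eta}.$$

For $D=kd\ge C_0$ this forces $n>1600$, and hence $n\le12800\,m\varepsilon/(Ks)$. This proves (4).

If $m\ge(1+K^2)d\log m/\eta^2$, the third term of the minimum is the smallest for every $k<m$. If also $d\ge C_0$, then (4) gives

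$$r_k(X)^2\le\frac{\varepsilon^2m^2\eta^2}{c_0^2K^2d\,k}\qquad\text{for all }k<m .$$

Summing over $k$ completes the proof. ■

### B.5 Proof of Corollary 1

The standard volume bound gives $r_k(W^\star)\le3Rk^{-1/d}$. For $d\ge2$, we have $\sum_{k<m}k^{-2/d}\le m^{1-2/d}(1+\log m)$. So $\mathcal C_\varepsilon(W^\star)=\tilde O(mM)$, and Theorem 1 gives the upper bound in (a).

By volume again, the ball of radius $R/2$ contains $m$ points at pairwise distance at least $Rm^{-1/d}/2$. This configuration has $r_{m-1}\ge Rm^{-1/d}/4$. Taking $k=m-1$ in (3) and (4) gives both lower bounds, using $m^{-1/d}\ge1/e$ in (b).

For the upper bound in (b), suppose first that $m\ge\Lambda(1+K^2)d/\eta^2$. Then apply Theorem 3 with $\mathcal E(W^\star)\le mR^2$ and $A=O(R^2/\eta)=O(mR^2)$. Otherwise output zero. Its error is at most $R$, which in this case is $\tilde O(R\sqrt{d/m}/\eta)$. ■

**Discussions.** Table 1 evaluates (2) for three geometries. The second row follows from the volume bound in B.5, applied within the subspace. The same two algorithms cover all three rows without being told which one applies.

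Table 1: The quantities that govern communication and private error.

| Geometry of the optima | $\mathcal C_\varepsilon/m$ | $\mathcal E/R^2$ |
|---|---|---|
| At most $N$ distinct points | at most $N-1$ | at most $N-1$ |
| In a subspace of dimension $p\ge2$ | $\tilde O(\min\{m,(KR/\varepsilon)^2m^{-2/p}\})$ | $\tilde O(m^{1-2/p})$ |
| Pairwise distances of order $R$ | $\Theta(\min\{m,(KR/\varepsilon)^2\})$ | $\Theta(m)$ |
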